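# The Line Search in OCAS Can Cost or Save Exponentially Many Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

The SVM solver OCAS modifies the standard cutting plane algorithm (CPA) by a line search and a parameter $\lambda\in(0,1]$ that places the next plane. The value $\lambda=1$ gives the planes of CPA, while $\lambda=0.1$ is much faster in experiments. We show that the iteration count can depend on $\lambda$ in an essentially arbitrary way. Let $C$ be the regularization constant, $Q$ a bound on the norm of the examples and $\varepsilon$ the precision, with $CQ^2\ge100$ and $\varepsilon$ sufficiently small. To finitely many disjoint compact sets of parameter values, assign any counts between 3 and a small constant times $C^2Q^2/\varepsilon$. We construct one training set, with logarithmically many examples and features, that realizes all these counts within a factor of three in exact arithmetic. In particular, CPA can find the exact solution with three planes while OCAS with $\lambda=0.1$ needs $\Omega(C^2Q^2/\varepsilon)$ planes to come within $\varepsilon$ of the optimal value. The reverse also occurs. Both separations are the largest possible up to a constant factor.

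## 1. Introduction

Cutting plane methods are widely used to train linear Support Vector Machines (SVMs) on large datasets. Every iteration passes over the data, so the number of iterations largely determines their cost. Given examples $(\boldsymbol x_i,y_i)\in\mathbb R^n\times\{-1,+1\}$, $i=1,\dots,m$, with $\|\boldsymbol x_i\|\le Q$, they approximate

$$\boldsymbol w^*=\operatorname*{argmin}_{\boldsymbol w}F(\boldsymbol w),\qquad F(\boldsymbol w)=\tfrac12\|\boldsymbol w\|^2+CR(\boldsymbol w),\tag{1}$$

where $R(\boldsymbol w)=\frac1m\sum_i\max\{0,1-y_i\langle\boldsymbol w,\boldsymbol x_i\rangle\}$.

The standard Cutting Plane Algorithm (CPA) linearizes $R$ at the minimizer of its current model (Joachims, 2006; Teo et al., 2007). The OCAS algorithm of Franc and Sonnenburg (2008) maintains a best point by exact line search. It linearizes $R$ a fraction $\lambda$ of the way from that point to the minimizer of the model. A related rule is known in operations research as in-out separation (Ben-Ameur & Neto, 2007).

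With $\lambda=0.1$, OCAS was faster than the CPA solvers on every benchmark of Franc and Sonnenburg. Their iteration bound, however, equals the one for CPA and does not involve $\lambda$. One may therefore hope for a sharper theorem: a better rate for a suitable $\lambda$, or at least a guarantee that OCAS is never much slower than CPA. Earlier results on this question fall into two groups.

**Upper Bounds** Franc and Sonnenburg (2008) proved that $\mathcal O(1/\varepsilon^2)$ iterations suffice, and asked whether the $\mathcal O(1/\varepsilon)$ bound for CPA carries over. Teo et al. (2010) obtained that rate for a bundle method with the line search of OCAS.

**Lower Bounds** Zhang et al. (2010) gave training sets on which CPA needs $\Omega(1/\varepsilon)$ iterations. These sets grow polynomially with $1/\varepsilon$. Examples that are exponential in the dimension are known for Kelley's method on general convex functions (Nesterov, 2004, Section 3.3) and for Wolfe's minimum norm point algorithm, which discards points as it runs (De Loera et al., 2020). None of these results compares OCAS with CPA on the same data, and we know of no published lower bound for OCAS.

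In this work we rule out both kinds of sharper theorem. Write

$$N=C^2Q^2/\varepsilon .$$

For $CQ^2\ge100$ and small $\varepsilon$, every fixed $\lambda$ has worst case $\Theta(N)$. Moreover, the counts for different values of $\lambda$ on a *single* training set can be prescribed independently, within a factor of three, anywhere from 3 to a constant times $N$.

Section 2 recalls the algorithms and the upper bound. Section 3 states and proves the main theorem, and Section 4 draws its consequences. Appendix A constructs the binary counter used in the proof.

## 2. Cutting Plane Algorithms

An example is *active* at $\boldsymbol w'$ if its margin $y_i\langle\boldsymbol w',\boldsymbol x_i\rangle$ is at most 1. The *cutting plane* at $\boldsymbol w'$ is the affine minorant

$$\boldsymbol w\mapsto\frac1m\sum_{i\text{ active at }\boldsymbol w'}\big(1-y_i\langle\boldsymbol w,\boldsymbol x_i\rangle\big)$$

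of $R$. Let $R_t$ be the maximum of zero and the first $t$ planes, and let $F_t=\frac12\|\cdot\|^2+CR_t$. We assume throughout that all steps are exact and all planes are kept.

**Algorithm 1** (OCAS). For $t=0,1,2,\dots$:

1. Compute the minimizer $\boldsymbol w_t$ of $F_t$.
2. Let $\boldsymbol w^{\rm b}_t$ minimize $F$ on the ray from $\boldsymbol w^{\rm b}_{t-1}$ through $\boldsymbol w_t$. For $t=0$ put $\boldsymbol w_0^{\rm b}=\boldsymbol w_0=\boldsymbol 0$.
3. Stop if $\Delta_t:=F(\boldsymbol w_t^{\rm b})-F_t(\boldsymbol w_t)\le\varepsilon$.
4. Add the plane at $\boldsymbol w^{\rm c}_t=(1-\lambda)\boldsymbol w_t^{\rm b}+\lambda\boldsymbol w_t$.

Let $t(\lambda)$ be the index at which the algorithm stops, which is the number of planes used. For $\lambda=1$ the planes and the points $\boldsymbol w_t$ are those of CPA, whose own stopping test is $F(\boldsymbol w_t)-F_t(\boldsymbol w_t)\le\varepsilon$.

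The following rate is due to Teo et al. (2010). We include a short proof.

**Theorem 1** *If $CQ^2\ge1$, then $t(\lambda)\le\lceil32N\rceil$ for every $\lambda\in(0,1]$.*

**Proof** Let $\tilde F$ be the regularizer plus $C$ times the plane at $\boldsymbol w_t^{\rm c}$. Then $\boldsymbol g=\nabla\tilde F(\boldsymbol w^{\rm c}_t)$ is a subgradient of $F$ at $\boldsymbol w_t^{\rm c}$. This point lies on the search ray, so

$$\langle\boldsymbol g,\boldsymbol w^{\rm c}_t-\boldsymbol w^{\rm b}_t\rangle\ge F(\boldsymbol w^{\rm c}_t)-F(\boldsymbol w^{\rm b}_t)\ge0 .$$

Since $\boldsymbol w_t-\boldsymbol w_t^{\rm c}$ is a nonnegative multiple of $\boldsymbol w^{\rm c}_t-\boldsymbol w^{\rm b}_t$, convexity gives

$$\tilde F(\boldsymbol w_t)\ge F(\boldsymbol w_t^{\rm c})\ge F(\boldsymbol w_t^{\rm b}).\tag{2}$$

We have $\|\boldsymbol w_t\|\le CQ$, and hence $\|\nabla\tilde F(\boldsymbol w_t)\|\le2CQ$. Put $\rho=\|\boldsymbol w_{t+1}-\boldsymbol w_t\|$. Strong convexity of $F_t$ and (2) give

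$$F_{t+1}(\boldsymbol w_{t+1})-F_t(\boldsymbol w_t)\ge\max\{\rho^2/2,\ \Delta_t-2CQ\rho\}\ge\frac{\Delta_t^2}{32C^2Q^2}.$$

For the last step, distinguish whether $\rho\ge\Delta_t/(4CQ)$, and use $\Delta_t\le\Delta_0=C$. Thus $1/\Delta_t$ grows by at least $1/(32C^2Q^2)$ per iteration. ∎

## 3. Training Sets with Prescribed Iteration Counts

**Theorem 2** *Let $c=10^{-16}$. Let $\Lambda_1,\dots,\Lambda_r\subset(0,1]$ be nonempty, compact and pairwise disjoint, and let $\lambda_{\min}$ be the least element of their union. Suppose that*

$$CQ^2\ge100,\qquad0<\varepsilon\le10^{-9}\lambda_{\min}^2/Q^2,\qquad3\le T_1,\dots,T_r\le cN .$$

*Then there are integers $t_i\ge3$ with $T_i/3\le t_i\le T_i$, and a training set with examples of norm at most $Q$, such that for every $i$ and every $\lambda\in\Lambda_i$:*

*(a) $F(\boldsymbol w_t^{\rm b})-F(\boldsymbol w^*)>\varepsilon$ for all $t<t_i$;*

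*(b) $\boldsymbol w_t=\boldsymbol w_t^{\rm b}=\boldsymbol w^*$ and $\Delta_t=0$ for $t=t_i$.*

*In particular $t(\lambda)=t_i$. The training set has $m,n=\mathcal O(\log\max_iT_i)$, with a constant depending only on the sets $\Lambda_i$. Statements (a) and (b) remain true if $\lambda$ varies in $(0,1]$ between iterations, provided that its value at $t=1$ lies in $\Lambda_i$.*

The construction has three parts.

**A trap** The first line search ends at a point $\boldsymbol p$ where many examples have margin exactly 1. Near $\boldsymbol p$, the plane obtained depends only on the direction from $\boldsymbol p$. While the best point stays there, $\lambda$ has no effect.

**A selector** The second plane is taken far enough from $\boldsymbol p$ to depend on $\lambda$. It sends the next iterate in a direction that we choose separately for each $\Lambda_i$.

**Counters** Each of these directions either reveals the solution at once or starts a binary counter of a chosen length. Until the counter overflows, $F$ increases along every search ray.

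To describe a counter, let $\mathcal G$ be a finite family of vectors, called *generators*, and put

$$h(\boldsymbol v)=\sum_{\boldsymbol g\in\mathcal G}\max\{0,\langle\boldsymbol g,\boldsymbol v\rangle\}.$$

Call $\boldsymbol v$ *regular* if no $\langle\boldsymbol g,\boldsymbol v\rangle$ vanishes. Then $\nabla h(\boldsymbol v)$ is the sum of the generators that are positive at $\boldsymbol v$. The *run* from $\boldsymbol v_0$ is the sequence

$$\boldsymbol a_\ell=\nabla h(\boldsymbol v_{\ell-1}),\qquad\boldsymbol v_\ell=\operatorname*{argmin}_{\boldsymbol v}\Big[\tfrac12\|\boldsymbol v\|^2+\max_{j\le\ell}\langle\boldsymbol a_j,\boldsymbol v\rangle\Big],\qquad\ell\ge1.\tag{3}$$

**Lemma 3** *Let $d\ge1$ and $L=2^d+d+3$. In a Euclidean space $V_d$ of dimension $d+3$ there are $3d+3$ generators with $\sum\|\boldsymbol g\|\le10^5\,2^{d/2}$, a unit vector $\boldsymbol e$ and a vector $\boldsymbol v_0$ whose run satisfies:*

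*(i) $\boldsymbol v_\ell$ is regular and $\langle\boldsymbol v_\ell,\boldsymbol e\rangle>0$ for $0\le\ell\le L$;*

*(ii) $h(\boldsymbol v_\ell)\ge5$ for $1\le\ell<L$, and $40\le\|\boldsymbol v_\ell\|^2\le1600$ for $1\le\ell\le L$;*

*(iii) every generator is negative at $\boldsymbol e$ and at $\boldsymbol v_L$.*

The lemma is proved in Appendix A. The rest of this section proves Theorem 2.

### 3.1. Joining the Counters

Replacing $(\boldsymbol x_i,Q,C,\varepsilon)$ by $(\alpha\boldsymbol x_i,\alpha Q,C/\alpha^2,\varepsilon/\alpha^2)$ divides the iterates by $\alpha$ and the objective values by $\alpha^2$. It preserves the hypotheses and the conclusions. We may therefore assume $C=19/2$, so that $Q^2>10$.

Let $t_i$ be the largest number not exceeding $T_i$ in the list consisting of 3 and the numbers $2^d+d+6$, $d\ge1$. Consecutive entries have ratio at most 3, so $t_i\ge T_i/3$. Let $D$ consist of 1 and all values of $d$ that are used.

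Take the spaces $V_d$, $d\in D$. Identify their vectors $\boldsymbol e$, and make the orthogonal complements of $\boldsymbol e$ mutually orthogonal. Call the resulting space $V$, and let $h$ now be formed from all the generators together.

If $\boldsymbol v\in V_d$ and $\boldsymbol g$ belongs to another counter, then

$$\langle\boldsymbol g,\boldsymbol v\rangle=\langle\boldsymbol g,\boldsymbol e\rangle\langle\boldsymbol e,\boldsymbol v\rangle .$$

By (i) and (iii), this is negative along the run in $V_d$. Each run is therefore unchanged and remains regular.

Associate with $\Lambda_i$ the run of length $L=t_i-3$. If $t_i=3$, this means $\boldsymbol v_0=\boldsymbol e$ and $L=0$. In all cases $\nabla h(\boldsymbol v_L)=\boldsymbol 0$.

Multiply every generator by $\sqrt\varepsilon$. The bounds in (ii) become

$$h(\boldsymbol v_\ell)\ge5\varepsilon\quad(1\le\ell<L),\qquad40\varepsilon\le\|\boldsymbol v_\ell\|^2\le1600\varepsilon\quad(1\le\ell\le L).\tag{4}$$

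The total length $\Gamma=\sum\|\boldsymbol g\|$ satisfies

$$6\sqrt\varepsilon\le\Gamma\le4\cdot10^5\sqrt{\varepsilon\max_iT_i}\le Q/18.\tag{5}$$

The first inequality follows from $\Gamma\ge\|\boldsymbol v_1\|$ for the counter $d=1$. The second sums a geometric series, and the third uses $T_i\le cN$.

Finally, if there are $M_0$ generators, split each $\boldsymbol g$ into $\lceil M_0\|\boldsymbol g\|/\Gamma\rceil$ equal parts. This leaves $h$ unchanged. It yields $M\le2M_0$ generators, each of norm at most $2\Gamma/M$.

### 3.2. The Training Set

Adjoin to $V$ an orthogonal unit vector $\boldsymbol f$. Write $\boldsymbol w=(s,u,\boldsymbol z)$ with $s,u\in\mathbb R$ and $\boldsymbol z\in V\oplus\mathbb R\boldsymbol f$. Put

$$\boldsymbol p=(1,1,\boldsymbol 0),\qquad\bar{\boldsymbol g}=\tfrac12\sum\boldsymbol g-2\sqrt\varepsilon\,\boldsymbol f .$$

The sets $\Lambda_i$ are at positive distance from one another. Hence there are thresholds $\lambda_{\min}/2=\theta_0<\theta_1<\dots<\theta_J=2$, outside their union, such that each interval $(\theta_{j-1},\theta_j)$ meets exactly one of them.

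Let $\boldsymbol\zeta_j$ be the starting vector $\boldsymbol v_0$ associated with that set, rescaled to length $\sqrt\varepsilon/(2J)$. Let $\boldsymbol\zeta_{J+1}=\boldsymbol 0$. Put $k_j=1+\theta_j$ and

$$\beta=1-\frac18\Big(1+\frac1{k_0}\Big)-\frac1{8J}\sum_{j=1}^J\frac1{k_j}\ \in\ \Big(\frac58,1\Big).$$

| Example | Weight | $y\boldsymbol x$ |
|---|---|---|
| a pair for each generator $\boldsymbol g$ | $1/(8M)$ each | $(0,\ 1,\ \pm4M\boldsymbol g)$ |
| gate | $1/8$ | $(1+1/k_0,\ -1,\ -8(\bar{\boldsymbol g}+\boldsymbol\zeta_1))$ |
| selector $j=1,\dots,J$ | $1/(8J)$ | $(1/k_j,\ 0,\ 8J(\boldsymbol\zeta_j-\boldsymbol\zeta_{j+1}))$ |
| base | $8$ | $(\beta/8,\ 1/8,\ \boldsymbol 0)$ |
| starter | $1$ | $(1,\ 7/8,\ \bar{\boldsymbol g})$ |

*Table 1.* The training set. The weight of an example is the coefficient of its hinge loss in $CR$. Only the products $y\boldsymbol x$ matter, so the labels can be chosen freely.

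The weights sum to $19/2=C$ and are multiples of $1/(8MJ)$. Repeating examples therefore gives an instance of (1) with $m=76MJ$. Both $M$ and the dimension are $\mathcal O(r\log\max_iT_i)$.

By (5), $\|\bar{\boldsymbol g}\|\le\Gamma$, and every $\boldsymbol z$-component in Table 1 has norm at most $9\Gamma\le Q/2$. Every example thus has squared norm at most $5+Q^2/4<Q^2$.

Consider the convex set

$$K=\{(s,1,\boldsymbol z):\ 5/8\le s\le1,\ \|\boldsymbol z\|\le41\sqrt\varepsilon\}.$$

On $K$, the contribution of $\boldsymbol z$ to any margin has absolute value at most $41Q\sqrt\varepsilon/2\le\delta:=\lambda_{\min}/500$. Also $1-1/k_0\ge\lambda_{\min}/3$. It follows that, throughout $K$:

- the gate, the selectors and the base have margin below 1;
- the starter has margin at least $3/2-\delta>1$;
- exactly one member of each pair is active, provided that $\boldsymbol z$ is regular.

The weighted vectors of the gate, the selectors and the base sum to $(1,7/8,-\bar{\boldsymbol g})$. Take a plane at a point $(s',1,\boldsymbol z')\in K$ with $\boldsymbol z'$ regular. Multiplied by $C$, it has gradient $(-1,-1,\nabla h(\boldsymbol z')-2\sqrt\varepsilon\boldsymbol f)$. It is exact at $\boldsymbol p$, where the terms of all pairs vanish. Adding the regularizer gives the function

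$$F(\boldsymbol p)+\tfrac12\|\boldsymbol w-\boldsymbol p\|^2+\langle\nabla h(\boldsymbol z')-2\sqrt\varepsilon\boldsymbol f,\boldsymbol z\rangle.\tag{6}$$

We call such planes *central*. The same computation shows that

$$F(\boldsymbol w)=F(\boldsymbol p)+\tfrac12\|\boldsymbol w-\boldsymbol p\|^2+h(\boldsymbol z)-2\sqrt\varepsilon\langle\boldsymbol f,\boldsymbol z\rangle\qquad(\boldsymbol w\in K).\tag{7}$$

Taking $\boldsymbol z'=\sqrt\varepsilon\boldsymbol e$ in (6) gives a bound valid for all $\boldsymbol w$:

$$F(\boldsymbol w)\ge F(\boldsymbol p)+\tfrac12\|\boldsymbol w-\boldsymbol p\|^2-2\sqrt\varepsilon\langle\boldsymbol f,\boldsymbol z\rangle.\tag{8}$$

By (7) and (8),

$$\boldsymbol w^*=(1,1,2\sqrt\varepsilon\boldsymbol f),\qquad F(\boldsymbol p)-F(\boldsymbol w^*)=2\varepsilon.\tag{9}$$

By (8), $\boldsymbol p$ is also the unique minimizer of $F$ on the hyperplane $\langle\boldsymbol f,\boldsymbol z\rangle=0$.

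### 3.3. The Iterations

Fix $\lambda\in\Lambda_i\cap(\theta_{j-1},\theta_j)$, and let $\boldsymbol v_0,\dots,\boldsymbol v_L$ be the associated run. In this subsection all planes are multiplied by $C$.

**Iterations 0 and 1** Every example is active at $\boldsymbol 0$, so the first plane is $19/2-\langle2\boldsymbol p,\boldsymbol w\rangle$. It is positive at $2\boldsymbol p$, and hence $\boldsymbol w_1=2\boldsymbol p$. The search ray contains $\boldsymbol p$ and lies in the hyperplane $\langle\boldsymbol f,\boldsymbol z\rangle=0$. Thus $\boldsymbol w^{\rm b}_1=\boldsymbol p$.

The second plane is taken at $(1+\lambda)\boldsymbol p$. The active examples there are the base and the selectors $j,\dots,J$, and no margin equals 1.

**Iteration 2** The regularizer plus the second plane is minimized at

$$\Big(\beta+\frac1{8J}\sum_{l=j}^J\frac1{k_l},\ 1,\ \boldsymbol\zeta_j\Big)\in K .$$

The second plane is positive there, since all its terms are. The first plane differs from it by the terms of the starter, the gate, the other selectors and the pairs. The terms of each pair cancel, and the rest sum to at most

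$$\big(-\tfrac12+\delta\big)+\tfrac18\big(\tfrac{11}8+\delta\big)+\tfrac18(1+\delta)<0 .$$

So the displayed point is $\boldsymbol w_2$. The search ray again lies in $\langle\boldsymbol f,\boldsymbol z\rangle=0$, and $\boldsymbol w_2^{\rm b}=\boldsymbol p$. The third plane is central, with $\boldsymbol z'$ a positive multiple of $\boldsymbol v_0$ and hence $\nabla h(\boldsymbol z')=\boldsymbol a_1$.

**Iterations 3 to $L+2$** Let $t=\ell+2$ with $1\le\ell\le L$. Assume inductively that $\boldsymbol w^{\rm b}_{t-1}=\boldsymbol p$ and that planes $3,\dots,t$ are the central planes belonging to $\boldsymbol a_1,\dots,\boldsymbol a_\ell$. By (3) and (6), the model formed from these planes alone is minimized at

$$(1,1,\boldsymbol z_\ell),\qquad\boldsymbol z_\ell=\boldsymbol v_\ell+2\sqrt\varepsilon\boldsymbol f .$$

By (4), $44\varepsilon\le\|\boldsymbol z_\ell\|^2\le1604\varepsilon$, so this point is in $K$.

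At $\boldsymbol p$, the zero plane lies below the central planes by at least 6, because of the base. The first plane lies below them by $7/8$. The second omits the gate, so it lies below them by at least $\lambda_{\min}/24$. Moving from $\boldsymbol p$ to $(1,1,\boldsymbol z_\ell)$ changes each plane by at most $C\delta$, and $2C\delta<\lambda_{\min}/24$. These three planes therefore remain below the central ones, and $\boldsymbol w_t=(1,1,\boldsymbol z_\ell)$.

For $0\le k\le1$, equation (7) gives

$$F\big(\boldsymbol p+k(\boldsymbol w_t-\boldsymbol p)\big)=F(\boldsymbol p)+k\big(h(\boldsymbol v_\ell)-4\varepsilon\big)+\tfrac12k^2\|\boldsymbol z_\ell\|^2 .$$

If $\ell<L$, the linear coefficient is positive by (4). Convexity then gives $\boldsymbol w^{\rm b}_t=\boldsymbol p$.

If $\ell=L$, then $h(\boldsymbol v_L)=0$ and the line search returns $k=4\varepsilon/\|\boldsymbol z_L\|^2\in(0,1)$. It decreases $F$ by $8\varepsilon^2/\|\boldsymbol z_L\|^2<\varepsilon$.

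In both cases $\boldsymbol w_t^{\rm c}=\boldsymbol p+k'(\boldsymbol w_t-\boldsymbol p)$ with $0<k'\le1$. The next plane is therefore the central plane belonging to $\nabla h(\boldsymbol v_\ell)$, which completes the induction. Together with (9), this proves (a) for all $t\le L+2$.

**Iteration $L+3$** The newest plane belongs to $\nabla h(\boldsymbol v_L)=\boldsymbol 0$. Thus $F_t$ lies between the right side of (8) and $F$. These two functions have the same unique minimizer $\boldsymbol w^*$ and the same minimum. Hence $\boldsymbol w_t=\boldsymbol w_t^{\rm b}=\boldsymbol w^*$ and $\Delta_t=0$. Since $L+3=t_i$, this proves (b).

Except at $t=1$, we used only that $0<\lambda\le1$. This completes the proof of Theorem 2. ∎

## 4. Consequences

In this section $CQ^2\ge100$, and $\varepsilon$ is small enough for Theorem 2 to apply to the sets in question.

**OCAS can be exponentially slower than CPA** Fix $0<\lambda_0\le0.1$. Take $\Lambda_1=[\lambda_0,1-\lambda_0]$ with $T_1=cN$, and $\Lambda_2=\{1\}$ with $T_2=3$. By (b), CPA finds $\boldsymbol w^*$ and passes its own stopping test with three planes. For every $\lambda\in\Lambda_1$, OCAS needs at least $cN/3$ planes, which is $2^{\Omega(m+n)}$. By (a), a better stopping test would not help.

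**CPA can be exponentially slower than OCAS** Exchange $T_1$ and $T_2$. Now OCAS finishes with three planes for every $\lambda\in\Lambda_1$. Since $F(\boldsymbol w_t)\ge F(\boldsymbol w^{\rm b}_t)$, no iterate of CPA with $t<cN/3$ is $\varepsilon$-optimal.

**Both separations are extremal** By Theorem 1, the count of OCAS cannot exceed $\lceil32N\rceil$. The same holds for the time CPA takes to reach an $\varepsilon$-optimal iterate: the proof applies with $\lambda=1$ and the best of $\boldsymbol w_0,\dots,\boldsymbol w_t$ in place of $\boldsymbol w^{\rm b}_t$. By (2), no plane is repeated before the algorithm stops. There are at most $2^m$ planes, so the number of examples is also optimal up to a constant factor.

**No schedule improves the rate** Take $r=1$, $\Lambda_1=[\lambda_0,1]$ and $T_1=cN$. Every sequence of parameters whose value at $t=1$ is at least $\lambda_0$ needs $cN/3$ planes. This includes sequences chosen with full knowledge of the data.

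**Trying several values is not safe** Given a finite set of parameters, choose any $\lambda^*$ outside it, however close to one of its members. There is a training set on which $\lambda^*$ needs three planes and every member of the set needs at least $cN/3$.

Similarly, suppose $\lambda$ is drawn from a fixed distribution on $(0,1]$. Choose a point $\lambda^*$ that is not an atom, and a compact set of probability at least $0.99$ that avoids it. The same separation then occurs with probability at least $0.99$.

**The counts survive small perturbations** In Section 3.3, no plane is taken at a point where a margin equals 1. The active sets are therefore locally constant in the data and the cut point. The minimizer of $F_t$ is continuous in the planes, and the line search is continuous because $\boldsymbol w_t\ne\boldsymbol w^{\rm b}_{t-1}$ for $1\le t\le t_i$.

By induction, all iterates up to $t_i$ are jointly continuous in the data and $\lambda$ at our instance. The inequalities $\Delta_t>\varepsilon$ for $t<t_i$ and $\Delta_{t_i}<\varepsilon$ are strict. By compactness, $t(\lambda)=t_i$ for all $\lambda\in\Lambda_i$ on an open neighbourhood of the training set.

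## 5. Conclusions

For $CQ^2\ge100$ and small $\varepsilon$, the worst case of OCAS is $\Theta(C^2Q^2/\varepsilon)$ for every fixed $\lambda$. Of any two distinct parameter values, either can finish with three planes while the other attains this worst case. An explanation of the observed advantage of OCAS must therefore use properties of the data beyond their norm.

Our result is asymptotic. We have not optimized the constant $c$ or estimated the size of the perturbations that the examples tolerate. It remains open whether the separations persist under random perturbations of moderate size.

## References

Ben-Ameur, W., & Neto, J. (2007). Acceleration of cutting-plane and column generation algorithms: Applications to network design. *Networks*, *49*, 3–17.

De Loera, J. A., Haddock, J., & Rademacher, L. (2020). The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM J. Computing*, *49*. arXiv:1710.02608.

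Franc, V., & Sonnenburg, S. (2008). Optimized cutting plane algorithm for support vector machines. *ICML '08*.

Joachims, T. (2006). Training linear SVMs in linear time. *KDD '06*.

Laurent, M., & Sassano, A. (1992). A characterization of knapsacks with the max-flow-min-cut property. *Operations Research Letters*, *11*, 105–110.

Nesterov, Y. (2004). *Introductory lectures on convex optimization*. Kluwer.

Teo, C. H., Le, Q., Smola, A., & Vishwanathan, S. V. N. (2007). A scalable modular convex solver for regularized risk minimization. *KDD '07*.

Teo, C. H., Vishwanathan, S. V. N., Smola, A., & Le, Q. (2010). Bundle methods for regularized risk minimization. *JMLR*, *11*, 311–365.

Zhang, X., Saha, A., & Vishwanathan, S. V. N. (2010). Lower bounds on rate of convergence of cutting plane methods. *NIPS 23*.

## A. Constructing the Counter

We prove Lemma 3. The idea is that a binary string exceeds a given one only if it has a one where the given string has a zero. Such covering inequalities are classical for superincreasing knapsacks (Laurent & Sassano, 1992). We arrange for the run (3) to generate them one at a time, in a norm for which the whole count costs squared length $\mathcal O(2^d)$.

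It is convenient to work with

$$\hat{\boldsymbol v}_\ell=\operatorname{argmin}\big\{\tfrac12\|\boldsymbol v\|^2:\ \langle\boldsymbol a_j,\boldsymbol v\rangle\le-1\text{ for all }j\le\ell\big\}.\tag{10}$$

The KKT conditions give $\hat{\boldsymbol v}_\ell=-\sum\nu_j\boldsymbol a_j$, where the $\nu_j\ge0$ are supported on tight constraints. Hence $\sum\nu_j=\|\hat{\boldsymbol v}_\ell\|^2$. Dividing by this sum gives the optimality condition of (3), so

$$\boldsymbol v_\ell=\hat{\boldsymbol v}_\ell/\|\hat{\boldsymbol v}_\ell\|^2.\tag{11}$$

**The space** Use coordinates $\xi_{-1},\xi_0,\xi_1,\dots,\xi_{d+1}$. Put $\Omega=400\cdot2^d$ and

$$\omega_{-1}=\omega_0=4\Omega,\qquad\omega_j=(3/2)^j\ \ (1\le j\le d),\qquad\omega_{d+1}=\Omega .$$

For $1\le j\le d$ let $q_j=6\cdot2^j-8\omega_j\ge0$. Induction gives

$$q_j=\sum_{1\le k<j}(q_k+4\omega_k),\qquad\sum_{j=1}^d(q_j+4\omega_j)\le12\cdot2^d<\frac\Omega{32}.\tag{12}$$

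Define the norm by $\|\boldsymbol v\|^2=\sum_i\omega_i\rho_i^2$, where

$$\begin{aligned}\rho_{-1}&=\xi_{-1},\\ \rho_i&=\xi_i+\tfrac14\xi_{i-1}-\tfrac18\xi_{-1}\qquad(0\le i\le d),\\ \rho_{d+1}&=\xi_{d+1}+\tfrac14\xi_d-\tfrac18\xi_{-1}+\tfrac1\Omega\textstyle\sum_{j=1}^dq_j\xi_j .\end{aligned}$$

This change of coordinates is triangular, so the norm is Euclidean. We identify linear forms with vectors through its inner product. With $q_0=0$, the partial derivatives $G_i=\partial(\frac12\|\boldsymbol v\|^2)/\partial\xi_i$ are

$$\begin{aligned}G_{-1}&=\omega_{-1}\rho_{-1}+\tfrac18\omega_0\rho_0-\tfrac18\textstyle\sum_{i\ge1}\omega_i\rho_i,\\ G_j&=\omega_j\rho_j+\tfrac14\omega_{j+1}\rho_{j+1}+q_j\rho_{d+1}\qquad(0\le j\le d),\\ G_{d+1}&=\Omega\rho_{d+1}.\end{aligned}\tag{13}$$

**The generators** Put

$$\sigma=3\xi_{d+1}-\xi_{-1}-\xi_0,\qquad b_j=\xi_j-\sigma,\qquad\psi_k=\big(k-\tfrac32\big)\sigma-\sum_{1\le j<k}b_j-kb_k .$$

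For a small $\eta>0$, the $3d+3$ generators are

$$-\xi_i\ \ (-1\le i\le d+1),\qquad\sigma,\qquad\eta\sigma-2b_j\ \ (1\le j\le d),\qquad\eta(2d)^k\psi_k\ \ (2\le k\le d).$$

The forms $b_j$ will hold the bits, and the terms containing $\eta$ prevent ties. We will use the following observation repeatedly.

$(*)$ If $\sigma<0$ and all $b_j>0$, then all generators other than the $-\xi_i$ are negative.

Consider the point with $\xi_{-1}=0$, $\xi_0=4$ and all other coordinates 1. Increase $\xi_{-1}$ slightly and normalize to obtain $\boldsymbol e$. Decrease it slightly to obtain $\boldsymbol v_0$. Then $\langle\boldsymbol v_0,\boldsymbol e\rangle>0$. By $(*)$, all generators are negative at $\boldsymbol e$. At $\boldsymbol v_0$, the generator $-\xi_{-1}$ is positive and all others are negative.

**The first $d+3$ planes** Suppose the constraints in (10) are $\xi_l\ge1$ for $-1\le l\le i$, where $i\le d$. Consider the point with $\xi_l=1$ for $l\le i$ and $\rho_l=0$ for $l>i$. There $\rho_l=9/8$ for $0\le l\le i$. By (12) and (13), $G_l>0$ for $l\le i$ and $G_l=0$ for $l>i$. So this point solves (10).

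Its free coordinates satisfy $\xi_l=\frac18-\frac14\xi_{l-1}$, except that $\xi_{d+1}$ has the additional term $-\frac1\Omega\sum q_j\xi_j$. This term has absolute value below $1/32$, and it is nonpositive when $i=d$. The map $\xi\mapsto\frac18-\frac14\xi$ sends $[-\frac18,\frac14]$ into $[\frac1{16},\frac5{32}]$. Hence

$$\xi_{i+1}\le-\tfrac18,\qquad0<\xi_l\le\tfrac3{16}\ \ (l>i+1),\qquad\xi_l\ge-\tfrac18\ \ (l\le d).$$

It follows that $\sigma\le\frac9{16}-1+\frac18=-\frac5{16}$ and that all $b_j>0$. By $(*)$, the point is regular, the only positive generator is $-\xi_{i+1}$, and $h\ge1/8$.

Thus the first $d+3$ planes impose exactly the constraints $\xi_i\ge1$ for all $i$.

**The next $2^d$ planes** For an integer $0\le\tau<2^d$, write $\tau=\sum_{j=1}^d\tau_j2^{j-1}$ in binary. Let $I(\tau)$ be the set of $k$ such that $\tau_k=0$ and $\tau_j=0$ for some $j<k$. Define

$$A_\tau=\sigma+\sum_{j:\,\tau_j=0}(\eta\sigma-2b_j)+\eta\sum_{k\in I(\tau)}(2d)^k\psi_k .$$

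*Claim.* For all sufficiently small $\eta>0$, the point of least norm subject to $\xi_i\ge1$ for all $i$ and $A_{\tau'}\le-1$ for all $\tau'<\tau$ is regular. At this point $\nabla h=A_\tau$ and $h\ge1$.

For each $k$ with $\tau_k=1$, let $\tau^{(k)}<\tau$ agree with $\tau$ above position $k$, have a zero at $k$, and have ones below $k$. Our candidate is the solution of the $d+3$ equations

$$\xi_{-1}=\xi_0=\xi_{d+1}=1,\qquad\xi_j=1\ \ (\tau_j=0),\qquad A_{\tau^{(k)}}=-1\ \ (\tau_k=1).\tag{14}$$

*Multipliers.* First let $\eta=0$. With $Z_k=\{k\}\cup\{j>k:\tau_j=0\}$ we have

$$A_{\tau^{(k)}}=(1+2|Z_k|)\,\sigma-2\sum_{j\in Z_k}\xi_j .$$

So (14) is nonsingular, and its solution has $\sigma=1$ and $\xi_j=1+\tau_j$. There $\frac98\le\rho_j\le\frac{19}8$ for $0\le j\le d$, and $\frac98\le\rho_{d+1}\le\frac32$.

For $1\le k<d$, (13) gives $G_k\le(q_k+4\omega_k)\rho_{d+1}\le9\cdot2^k$. Also $G_d\le\frac38\Omega+9\cdot2^d$, and $G_j>q_j\rho_{d+1}$ for every digit $j$. Using (12), we obtain

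$$\sum_{1\le k<j}G_k<G_j\le200\cdot2^j\ \ (1\le j\le d),\qquad G_{-1},G_0>3\Omega,\qquad G_{d+1}>0.\tag{15}$$

The stationarity condition reads

$$\sum_iG_i\xi_i=\sum_i\nu_i\xi_i-\sum_{k:\,\tau_k=1}\mu_kA_{\tau^{(k)}},$$

where $\nu_i$ is present only for the coordinates fixed to 1 in (14). Comparing the coefficients of $\xi_k$ with $\tau_k=1$ gives $\mu_k=G_k/2$. Put

$$S=\sum_{k:\,\tau_k=1}\mu_k(1+2|Z_k|)\le\sum_{k=1}^d200\cdot2^k(d-k+2)\le3\Omega .$$

The remaining coefficients give

$$\nu_j=G_j-\sum_{k<j,\ \tau_k=1}G_k\quad(\tau_j=0),$$

$$\nu_{-1}=G_{-1}-S,\qquad\nu_0=G_0-S,\qquad\nu_{d+1}=G_{d+1}+3S .$$

By (15), all multipliers are strictly positive. The solution of (14) and its multipliers are continuous in $\eta$, so the multipliers remain positive for small $\eta>0$.

*Feasibility.* For such $\eta$ the candidate still has $\sigma=1$, and $b_j=0$ whenever $\tau_j=0$. When $\tau_k=1$, $b_k$ tends to 1 as $\eta\to0$. For small $\eta$ we therefore have all $\xi_i\ge1$, all $b_j\ge0$ and all $\psi_i\le d$. We also have $\psi_k\le-1$ whenever $\tau_k=1$.

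Let $\tau'<\tau$, and let $k$ be the highest position where they differ, so that $\tau_k=1$ and $\tau'_k=0$. If $\tau'=\tau^{(k)}$, its constraint holds by (14).

Otherwise $k\in I(\tau')$. The sets $I(\tau')$ and $I(\tau^{(k)})$ agree above $k$, and the latter has no element at or below $k$. Therefore, at the candidate,

$$\begin{aligned}A_{\tau'}-A_{\tau^{(k)}}&=\sum_{j<k,\ \tau'_j=0}(\eta-2b_j)+\eta\sum_{i\in I(\tau'),\ i\le k}(2d)^i\psi_i\\ &\le\eta\Big(d\sum_{i=0}^{k-1}(2d)^i-(2d)^k\Big)\le0 .\end{aligned}$$

The candidate is thus feasible, and by the KKT conditions it is optimal.

*Signs.* At the candidate, all $-\xi_i$ are negative. The generator $\sigma$ equals 1, so $h\ge1$. The generator $\eta\sigma-2b_j$ equals $\eta>0$ if $\tau_j=0$, and is negative otherwise.

At $\eta=0$ we have $\psi_k\ge\frac12$ for $k\in I(\tau)$ and $\psi_k\le-\frac12$ for the other $k$. These signs persist for small $\eta$. The positive generators therefore sum to $A_\tau$, and the claim follows. There are finitely many $\tau$, so one $\eta$ works for all of them.

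**Overflow** The last of these planes is $\boldsymbol a_L=A_{2^d-1}=\sigma$. The point with $\xi_0=3$ and all other coordinates 1 has $\sigma=-1$, and by $(*)$ it satisfies all $L$ constraints. There all $|\rho_i|\le4$, so its squared norm is at most $160\Omega$. Every feasible point of (10) has $\xi_{-1}\ge1$. Hence

$$4\Omega\le\|\hat{\boldsymbol v}_\ell\|^2\le160\Omega\qquad(1\le\ell\le L).\tag{16}$$

At $\hat{\boldsymbol v}_L$ we have $\sigma\le-1$ and all $\xi_i\ge1$. By $(*)$ every generator is negative there, which proves (iii).

For $1\le\ell\le L$, the vector $-\boldsymbol v_\ell$ is a convex combination of nonempty sums of generators. Each generator is negative at $\boldsymbol e$, so $\langle\boldsymbol v_\ell,\boldsymbol e\rangle>0$. This completes (i).

**Lengths** The form $\rho_i$ has norm $\omega_i^{-1/2}$. Put $\gamma=\sqrt{2/3}$. Solving for the $\xi_i$ in order and using the triangle inequality gives

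$$\|\xi_{-1}\|,\|\xi_0\|\le\gamma^d,\qquad\|\xi_j\|\le\gamma^j+\tfrac12\gamma^{j-1}+\tfrac18\gamma^d\le2\gamma^j\quad(1\le j\le d),$$

$$\|\xi_{d+1}\|\le\Big(\tfrac1{20}+\tfrac12+\tfrac18\Big)\gamma^d+\frac{12}\Omega\sum_{j=1}^d(2\gamma)^j\le\gamma^d .$$

Thus $\|\sigma\|\le5\gamma^d$. At $\eta=0$ the total length of the generators is at most

$$6\sum_{j\ge1}\gamma^j+(8+10d)\gamma^d<55,$$

so it is below 60 for small $\eta$.

Finally, multiply all generators by $80\sqrt\Omega=1600\cdot2^{d/2}$. Their total length is then at most $10^5\,2^{d/2}$. For $\ell\ge1$, both $\|\boldsymbol v_\ell\|^2$ and $h(\boldsymbol v_\ell)$ are multiplied by $6400\Omega$. By (11) and (16), $40\le\|\boldsymbol v_\ell\|^2\le1600$.

Before scaling we had $h(\hat{\boldsymbol v}_\ell)\ge1/8$ for $1\le\ell<L$. After scaling, therefore, $h(\boldsymbol v_\ell)\ge6400\Omega/(8\cdot160\Omega)=5$. This proves (ii). ∎
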